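# Exact Conformalization Reveals Its Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact algorithms for full conformal prediction keep the training set in memory. We show that this is often forced by their output: the prediction sets at a single level, viewed as a function of the test covariate, encode the training records. For the quadratic loss with a polyhedral penalty, they are equivalent to the normal equations together with the records of small Tukey depth. For the absolute loss, and for analytic losses such as log-cosh, the prediction sets of the ridge-penalized estimator determine almost every dataset completely, up to order and signs. For least squares with $n$ Gaussian records in dimension $p\gtrsim\log n$, we recover the whole dataset from $O(np\log n)$ queries, without knowing any record or model parameter. When queries are limited to the size of a typical covariate, we find the asymptotic number of records revealed. For $\log n\ll p\ll n$ it is about $0.9p$ at 80% coverage, and that many records, together with the normal equations, suffice for exact conformalization.

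## 1 Introduction

Conformal prediction [1] attaches a prediction set with finite-sample coverage to a regression estimator. Its split version, applied to a linear model with the residual score, is described by $p+1$ numbers: a weight vector and a radius. Its full version refits the model for each candidate label, and so returns to the training data at every test point.

Much is known about making this refitting fast. There are exact algorithms for ridge regression [2], for the Lasso and the elastic net [3], and for several nonparametric scores [4]. Li [5] treats piecewise smooth losses and regularizers with affine constraints by integrating a differential equation in the candidate label. That paper closes by observing that its algorithm must keep every training sample, and asks for better use of memory.

A limit on such savings would follow if the samples could be read back from the prediction sets. Known reconstruction results, summarized in Table 1, do not provide one. Queries to a linear predictor return its weights [6]. The weights of a convex model yield one record if all the others are known [7]. Whole datasets have been recovered when the interface displays training points [8], or when the predictor is itself a kernel expansion over them [9]. Within conformal prediction, there are private calibration methods [10] and uses of prediction sets as an attacker's tool [11]. To our knowledge, the following question has not been studied:

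*Which training records can be read off from exact full conformal prediction sets?*

**Table 1:** Representative results on reconstruction.

| Reference | Observed | Records known in advance | Recovered |
|---|---|---|---|
| [6] | Outputs of a linear model | None | The weights |
| [7] | Weights of a generalized linear model | $n-1$ | One record |
| [8] | Explanations that display training points | None | Points that can be made to appear |
| [9] | Values of a kernel predictor | None | Points in its expansion |
| **This paper** | Full conformal sets of a linear model, at one level | None | All shallow records, or all records, depending on the loss |

We answer it by letting the test covariate vary. The endpoints of the prediction sets then sweep out a hypersurface made of smooth patches, and each patch is governed by one record.

### 1.1 Our contributions

**Complete description for the quadratic loss.** Theorem 1 gives a necessary and sufficient condition for two datasets to have the same prediction sets. It covers ridge, Lasso, fused and nonnegative least squares.

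**Identification for general losses.** Theorems 2 and 3 show that, for many other losses, the prediction sets determine the training objective and hence every record. No continuous summary with fewer than $n(p+1)$ coordinates can then support exact conformalization.

**Efficient recovery and sharp memory.** For Gaussian least squares, Theorem 4 recovers all records with a nearly linear number of queries in the size of the dataset. Theorem 5 counts the records that matter for queries of bounded size.

## 2 Background

**Notation.** A dataset $D$ consists of records $a_i=(x_i,y_i)\in\mathbb R^{p+1}$ for $i\le n$, with $p\ge2$. Its design matrix is $X$, its label vector is $y$, and its residuals are $r_i(w)=y_i-x_i^\top w$. The standard basis is $\delta_1,\dots,\delta_p$. Primed objects belong to a second dataset $D'$ of the same size, processed by the same method. We write $D'\simeq D$ if the two agree up to reordering and sign changes $a_i\mapsto-a_i$. These operations do not affect the prediction sets.

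### 2.1 Model and assumptions

We study linear models in the framework of [5], with objective
$$F(w)=F_0(w)+\Omega(w),\qquad F_0(w)=\sum_{i=1}^n\ell(r_i(w))+\tfrac\lambda2\|w\|^2. \tag{1}$$

**Assumption 1.** *The penalty $\Omega$ is a maximum of finitely many affine functions on a polyhedron $P$ with nonempty interior, and is $+\infty$ outside $P$. Also $\lambda>0$. For the quadratic loss $\ell(r)=r^2/2$ we allow $\lambda=0$, in which case all datasets must have $\operatorname{rank}X=p<n$.*

**Assumption 2.** *Except in Theorem 3, the loss $\ell$ is even and real analytic, with $\ddot\ell>0$. We write $\psi=\dot\ell$.*

The polyhedron $P$ splits into finitely many relatively open *faces* on which $\Omega$ is affine. The faces of dimension $p$, called *cells*, are the interiors of the maximal regions of affinity. Their union is dense in $P$, and distinct cells $C$ have distinct gradients $\gamma_C$. We put $F_C(w)=F_0(w)+\gamma_C^\top w$ and let $m_C$ be its minimizer over $\mathbb R^p$.

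**Definition 1** (General position). *A dataset is in general position if any two covariates are linearly independent, any three records are linearly independent, and $r_i(m_C)\ne0$ for all $i$ and $C$.*

Almost every dataset is in general position (Appendix A.1).

### 2.2 Conformal prediction

For a test covariate $x$ and a candidate label $z$, let $w(x,z)$ minimize $F(w)+\ell(z-x^\top w)$. This map is continuous. Put $k=\lfloor\alpha(n+1)\rfloor$, assume $1\le k\le n-1$, and let
$$Q(w)=\text{the $k$-th largest of }|r_1(w)|,\dots,|r_n(w)|.$$
The full conformal set with the absolute residual score is
$$\Gamma(x)=\{z:\ |z-x^\top w(x,z)|\le Q(w(x,z))\}. \tag{2}$$
It has coverage at least $1-\alpha$ under exchangeability [1].

**Definition 2** (Band). *The band of $D$ is $B=\{(x,z)\in\mathbb R^{p+1}:z\in\Gamma(x)\}$.*

## 3 Main results

All proofs are in Appendix A.

### 3.1 Boundary characterization

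Computing $w(x,z)$ requires optimization, but the inverse map is explicit. For a cell $C$ and $r\neq0$, define
$$\Psi_C(w,r)=(x,\ x^\top w+r),\qquad x=\nabla F_C(w)/\psi(r). \tag{3}$$
This solves the stationarity equation for one data point, as in [7]. Here that point is the query.

**Lemma 1.** *Let $w\in C$ and $r\ne0$. The refit at $\Psi_C(w,r)$ is $w$, and $\Psi_C(w,r)\in B$ if and only if $|r|\le Q(w)$. If $Q(w)>0$, then $\Psi_C(w,\pm Q(w))\in\partial B$.*

**Definition 3** (Exposed record). *Record $i$ is exposed at $w$ if $|r_i(w)|=Q(w)>0$ and no other residual has that absolute value. It is exposed in a set if it is exposed at some point of the set, and simply exposed if it is exposed in $P$.*

Let $\operatorname{dep}(i)=\min_\theta\#\{j:|a_j^\top\theta|\ge|a_i^\top\theta|\}$. This is the Tukey depth of $a_i$ in the cloud $\{\pm a_j\}$. Let $h_i=x_i^\top(X^\top X)^+x_i$ be the leverage.

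**Lemma 2.** *Let $D$ be in general position.*

1. *If $|r_i|-Q$ takes both signs on a connected open set $U$, then record $i$ is exposed in $U$.*
2. *If $P=\mathbb R^p$, then record $i$ is exposed if and only if $\operatorname{dep}(i)\le k$. This holds whenever $h_i\ge1/k$.*
3. *If $P=\mathbb R^p$, $n>p$, and any $p+1$ records are linearly independent, then at least $\min(n,k+p)$ records are exposed.*

For a design of rank $p$ the average leverage is $p/n$, while $1/k\approx1/(\alpha n)$. Once $p\gg1/\alpha$, a record can therefore escape exposure only if its leverage is far below average.

### 3.2 Quadratic loss

**Theorem 1.** *Let $\ell$ be quadratic and let $D,D'$ be in general position. Then $B=B'$ if and only if*
$$X^\top X=X'^\top X',\qquad X^\top y=X'^\top y',\qquad Q=Q'\ \text{on }P.$$
*In that case $D$ and $D'$ have the same exposed records up to sign. When $P=\mathbb R^p$, having the same exposed records up to sign is equivalent to $Q=Q'$.*

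The mechanism is local. Where record $i$ is exposed in a cell $C$, part of the boundary is the graph of
$$R(x)=m^\top x+e\,\frac{1+x^\top Mx}{1+b^\top x}, \tag{4}$$
where $m=m_C$, $M=(X^\top X+\lambda I)^{-1}$ and $(b,e)=\pm(Mx_i,\,r_i(m))$. For ridge regression this is the endpoint formula of [2]. We show that the function $R$ determines all four parameters. A single patch therefore gives the record $\pm a_i=(M^{-1}b,\ e+m^\top M^{-1}b)$.

The full family of depth contours is known to determine a point cloud [12]. Here only one level is available, and it is seen through a change of variables that depends on the unknown data.

### 3.3 General losses & Memory

For other losses, the shape of a patch involves the whole unknown function $F$. We identify $F$ by comparing the second-order expansions of $p+3$ patches.

**Theorem 2.** *Let $\lambda>0$ and $n\ge p+4$. The following holds for every $D$ outside a closed null set. Suppose that some cell exposes at least $p+3$ records, and let $D'$ be any dataset with $B'=B$. Then:*

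1. *$F_0-F_0'$ is affine, and $D'$ contains, up to sign, every record exposed in that cell.*
2. *If no derivative of $\ell$ is periodic, then $D'\simeq D$.*

*The hypothesis on the cell is automatic when $\Omega=0$ and $k\ge3$.*

The zero function counts as periodic, so part 2 excludes polynomial losses. It applies to $\log\cosh r$ and $\sqrt{1+r^2}$. For Lasso, fused or constrained models, Lemma 2 gives a simple test of the hypothesis: the sets of $k$ largest absolute residuals at two tie-free points of one cell need only differ in $p+3$ records.

For the absolute loss, no condition on exposure or dimension is needed.

**Theorem 3.** *Let $\ell(r)=|r|$, $\lambda>0$ and $P=\mathbb R^p$. If the covariates of $D$ are pairwise linearly independent, then $B'=B$ implies $D'\simeq D$.*

**Corollary 1.** *Let $\mathcal U$ be a nonempty open set of datasets covered by Theorem 2(2), by Theorem 3, or by Theorem 1 with all records exposed. If $S:\mathcal U\to\mathbb R^N$ is continuous and $S(D)$ determines the band of $D$, then $N\ge n(p+1)$.*

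## 4 Reconstruction algorithm

This section concerns ordinary least squares, so $\lambda=0$, $\Omega=0$, $M=(X^\top X)^{-1}$ and $m=MX^\top y$. The data follow the *Gaussian model*: the $x_i$ are independent $N(0,I_p)$ vectors, and the labels are an arbitrary linear function of them plus independent centered Gaussian noise of a common positive variance. A query $x$ returns $\Gamma(x)$ exactly.

**Algorithm 1** Reconstruction from prediction sets

**Input:** $n,p,\alpha$ and query access to $\Gamma$. Put $J=\lceil40\alpha^{-2}\log n\rceil$.

*Model recovery*

1. For each $u$ of the form $\delta_a$ or $\delta_a+\delta_b$ with $a<b$, query four distinct points of the line $\mathbb Ru$ of norm at most $n^{-7}$.
2. Fit (4) to the four upper endpoints to obtain $m^\top u$ and $u^\top Mu$. Assemble $m$ and $M$.

*Record recovery*

For each $j\le J$, draw $n$ independent directions $u$ uniformly from the unit sphere of coordinates $3j-2,3j-1,3j$. For each direction:

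3. By bisection on $[0,n^5]$, find to within $n^{-13}/2$ the value $t$ at which $\Gamma(tM^{-1}u)$ becomes unbounded.
4. For $v=tu$ and for each $v=tu+n^{-13}\delta_a/2$, query $x=M^{-1}v$. In the variable $s=(1+x^\top Mx)/(z-m^\top x)$, let $s^*(v)$ be the point nearest zero across which membership in $\Gamma(x)$ changes.
5. Interpolate $s^*(v)=\xi^\top v-\xi_0$ and output the record $(\xi,\ 1+m^\top\xi)/\xi_0$.

### 4.1 Efficiency

**Theorem 4.** *In the Gaussian model, let $\alpha\le1/2$ and $3J\le p\le n-2$. Algorithm 1 makes $O(\alpha^{-2}np\log n)$ queries and polynomially many arithmetic operations. With probability $1-O(1/n)$, its outputs are exactly the training records, up to sign and repetition.*

### 4.2 On queries of ordinary size

Algorithm 1 uses extreme covariates, which a service could refuse. Consider instead the queries $\mathcal X_\tau=\{x:x^\top Mx<\tau\}$. Say that a record is *exposed over* $\mathcal X_\tau$ if it is exposed at $w(x,\sup\Gamma(x))$ for some $x\in\mathcal X_\tau$. Let $Z$ be standard normal with density $\phi$, define $\zeta$ by $\mathbb P\{|Z|>\zeta\}=\alpha$, and put
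$$\Pi(\eta)=\mathbb P\{\zeta(1-\eta)\le|Z|\le\zeta(1+\eta)\}.$$

**Theorem 5.** *In the Gaussian model, fix $\alpha$ and let $n\to\infty$ with $p<n$ and $p/\log n\to\infty$. Suppose that $\eta=\sqrt{\tau p/n}$ satisfies $n\eta\to\infty$ and $\limsup\eta<1$. Then:*

1. *The number of records exposed over $\mathcal X_\tau$ is $(1+o_{\mathbb P}(1))\,n\Pi(\eta)$. The prediction sets on $\mathcal X_\tau$ determine each of them up to sign.*
2. *These prediction sets can be computed exactly from $X^\top X$, $X^\top y$, one integer, and $(1+o_{\mathbb P}(1))\,n\Pi(\eta)$ records.*

When $p=o(n)$, a fresh covariate has $x^\top Mx=(1+o_{\mathbb P}(1))p/n$. Admitting almost all such queries gives $\eta\sim p/n$, so the count is asymptotic to $4\zeta\phi(\zeta)\,p$. Exact conformalization then needs only $O(p^2)$ stored numbers.

## 5 Numerical illustration

The following example can be checked by hand. Use least squares with $\alpha=0.2$ on the records
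$$(1,0;\,5),\qquad(0,1;\,0),\qquad(1,1;\,2),\qquad(1,-1;\,-4).$$
Write the query as $(s,t)$. Near $(0,0)$ and near $(1,0)$, the upper endpoint is respectively
$$s+2t+4\,\frac{3+s^2+t^2}{3+s}\qquad\text{and}\qquad s+2t+3\,\frac{3+s^2+t^2}{3-s+t}.$$
Comparison with (4) gives $m=(1,2)$ and $M=I/3$. The first patch returns $(1,0;5)$. The second returns $(-1,1;4)$, which is the fourth record with its sign changed.

The constant $4\zeta\phi(\zeta)$ of Section 4.2 is approximately $0.90$, $0.68$ and $0.46$ at coverage 80%, 90% and 95%.

## 6 Conclusion

In the cases covered by Corollary 1, the memory cost noted in [5] belongs to the exact prediction sets themselves. Publishing those sets discloses individual records. For Gaussian least squares, restricting the queries reduces storage and disclosure to the same asymptotic number of records.

Our theorems assume exact answers. They do not cover the Huber loss or nonlinear links such as the inverse Gaussian model of [5]. We have a query-efficient algorithm only for least squares with unrestricted queries. It remains open how many of the records in Theorem 5 can be found with polynomially many queries of ordinary size.

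## A Proofs

### A.1 Preliminaries

We use two standard facts throughout. If finitely many closed sets cover a nonempty open set, one of them contains an open part of it. A real analytic function on a connected open set is either identically zero or has a null zero set.

For example, $r_i(m_C)$ is analytic in $D$ (rational if $\lambda=0$), and it is nonzero when $x_i=0\ne y_i$. This shows that general position holds almost everywhere.

**Equations for the boundary.** Let $E$ be a face, and extend $\Omega|_E$ affinely to $\operatorname{aff}E$. Let $w_E(x,z)$ minimize the resulting augmented objective over $\operatorname{aff}E$. Strong convexity and the implicit function theorem make $w_E$ analytic on $\mathbb R^{p+1}$. If $w(x,z)\in E$, then $w(x,z)=w_E(x,z)$. For $\sigma=\pm1$, put
$$f_{E,j,\sigma}(x,z)=z-x^\top w_E(x,z)-\sigma r_j(w_E(x,z)).$$
Equality holds in (2) at every boundary point. Hence
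$$(x,z)\in\partial B,\ \ w(x,z)\in E\quad\Longrightarrow\quad f_{E,j,\sigma}(x,z)=0\ \text{ for some }j,\sigma. \tag{5}$$
Since $w_E(0,z)$ does not depend on $z$, we have $\partial_zf_{E,j,\sigma}(0,z)=1$.

**Least squares.** Put $e_j=r_j(m)$ and $\omega_j=x_j^\top Mx$. If $r$ is the test residual, then $w=m+rMx$ and $z=m^\top x+r(1+x^\top Mx)$. Therefore
$$z\in\Gamma(x)\iff\#\{j:|e_j-r\omega_j|\ge|r|\}\ge k. \tag{6}$$
Suppose that all $|\omega_j|<1$ and all $e_j\neq0$. For $r>0$, the quantity $|e_j-r\omega_j|-r$ has the sign of $t_j-r$, where
$$t_j=\frac{|e_j|}{1+\operatorname{sgn}(e_j)\,\omega_j}. \tag{7}$$
Negative $r$ is handled by replacing $x$ with $-x$. Thus $\Gamma(x)$ is an interval, and its upper endpoint has test residual $r^*(x)$, the $k$-th largest of the $t_j$.

**Gaussian facts.** In the Gaussian model the joint law of the design and the noise is invariant under rotations of $\mathbb R^n$. Hence the residual vector $e$ has the direction of a standard Gaussian vector, and $H=XMX^\top$ projects onto a uniformly random subspace. By [13, Lemma 2.2], for a fixed unit vector $u$ and $0<\mu<1$,
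$$\mathbb P\{|(n/p)\,u^\top Hu-1|>\mu\}\le2e^{-p\mu^2/12}. \tag{8}$$

Let $L_j$ be the gap between the $j$-th and $(j+1)$-th largest values in a sample of independent copies of $|Z|$. The cumulative hazard function maps $|Z|$ to a standard exponential variable, and its derivative is at least $\sqrt{2/\pi}$. The corresponding exponential gap is distributed as $\mathrm{Exp}(1)/j$ [14]. It follows that
$$\mathbb EL_j^2\le\pi/j^2. \tag{9}$$

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* At $(x,z)=\Psi_C(w,r)$, the augmented objective has gradient $\nabla F_C(w)-\psi(r)x=0$ at $w$. Hence the refit is $w$ and the test residual is $r$. The remaining claims follow from (2) and the continuity of $\Psi_C$ in $r$. ∎

*Proof of Lemma 2.* Rank the absolute residuals in decreasing order. Ties occur on finitely many hyperplanes. At a tie-free point the record of rank $k$ is exposed, because $k<n$.

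(1) Let $Y$ be the set where $|r_i|$ ties with two other residuals. By general position, $Y$ is a finite union of affine subspaces of codimension at least two. Hence $U\setminus Y$ is open and connected. Within it, join a point where $i$ has rank below $k$ to a point where it has rank above $k$, using a polygonal path with tie-free vertices. The path meets finitely many ties, and at each one the rank of $i$ changes by at most one. The rank therefore equals $k$ at a tie-free point.

(2) If $i$ is exposed at $w$, then $\theta=(-w,1)$ shows that $\operatorname{dep}(i)\le k$. Conversely, the set of $\theta$ at which the count defining $\operatorname{dep}(i)$ is at most $k$ is an open cone. If it is nonempty, then $i$ has rank at most $k$ at some tie-free $w$. Either $i$ is exposed there, or $|r_i(w)|>Q(w)$. At a generic point of the hyperplane $r_i=0$ we have $|r_i|<Q$, so part (1) applies.

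For the leverage bound, take $\theta=((X^\top X)^+x_i,0)$. Then $a_i^\top\theta=h_i$ and $\sum_j(a_j^\top\theta)^2=h_i$, so $\operatorname{dep}(i)\le1/h_i$.

(3) Suppose that the exposed set $V$ has fewer than $\min(n,k+p)$ elements. Choose $\theta$ orthogonal to $\min(p,|V|)$ exposed records but not to some unexposed record. At most $k-1$ exposed records then have $a_j^\top\theta\neq0$. After a small perturbation that removes ties, the unexposed record with the largest $|a_j^\top\theta|$ has rank at most $k$. This contradicts (2). ∎

### A.3 Proof of Theorem 1

**Lemma 3.** *Let $R,R'$ have the form (4), with $M,M'$ symmetric positive semidefinite and $e\ne0$. If they agree on a nonempty open set, then $(m,M,b,e)=(m',M',b',e')$.*

*Proof.* They agree as rational functions, and evaluation at $0$ gives $e=e'$. The polynomials $1+x^\top Mx$ and $1+x^\top M'x$ have no real zeros. Hence the real poles form the set $\{1+b^\top x=0\}$, and $b=b'$. Multiply by $1+b^\top x$. The linear terms give $m=m'$, and the quadratic terms then give $M=M'$. ∎

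*Proof of Theorem 1.* The stated conditions make $F-F'$ constant and $Q=Q'$ on $P$, so they imply $B=B'$.

Conversely, let $B=B'$. On any face $E$, stationarity gives $w_E=m_E+rM_Ex$ for a fixed vector $m_E$, where $r=z-x^\top w_E$ and
$$M_E=V\big(V^\top(X^\top X+\lambda I)V\big)^{-1}V^\top.$$
Here the columns of $V$ form a basis of the directions of $E$, and $M_E=0$ at a vertex. The matrix $M_E$ is nonsingular exactly when $E$ is a cell. With $b=\sigma M_Ex_j$ and $e=\sigma r_j(m_E)$, the equation $f_{E,j,\sigma}=0$ reads $r(1+b^\top x)=e$. Away from $1+b^\top x=0$, it is therefore a graph of the form (4).

Fix a cell $C$ and a record $i$ exposed at some $w_0\in C$. Put $e=r_i(m_C)\ne0$ and $b=Mx_i$. The covariate $x_0$ of $\Psi_C(w_0,r_i(w_0))$ satisfies $1+b^\top x_0=e/r_i(w_0)\neq0$. For $x$ near $x_0$, record $i$ remains exposed at $m_C+eMx/(1+b^\top x)\in C$. By Lemma 1, $\partial B$ contains the graph of (4) over a neighborhood of $x_0$.

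By (5), an open part of this graph lies in one of the graphs for $D'$. Lemma 3 shows that its face is a cell $C'$, that $M'=M$, and that $m'_{C'}=m_C$. Hence $X^\top X=X'^\top X'$ and
$$\gamma_{C'}=\gamma_C+X'^\top y'-X^\top y.$$
This holds for every $C$. A translation that maps a nonempty finite set into itself is zero, so $X^\top y=X'^\top y'$.

The maps $\Psi_C$ are now the same for both datasets. Lemma 1 gives $Q=Q'$ on every cell, and continuity extends this to $P$. The exposed records are, up to sign, the coefficients of the affine pieces of $Q$, so they agree.

Finally let $P=\mathbb R^p$. At a tie-free point, all records of rank at most $k$ are exposed, by Lemma 2(2). Hence $Q$ is the $k$-th largest absolute residual among the exposed records, which proves the last claim. ∎

### A.4 Proof of Theorem 2

Fix a cell $C$ and write $m=m_C$, $\Psi=\Psi_C$ and $e_i=r_i(m)$. Formula (3) makes sense for all $w\in\mathbb R^p$. Put $\Phi_i(w)=\Psi(w,r_i(w))$ wherever $r_i(w)\neq0$. By strong convexity, $\nabla F_C$ has a global analytic inverse
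$$W(u)=m+Mu+\tfrac12T[u,u]+O(\|u\|^3),$$
where $M\succ0$ and $T$ is a vector-valued bilinear map.

**Step 1: expansion at the origin.** Near $(0,e_i)$, the equation $f_{C,i,1}=0$ defines an analytic graph $z=z_i(x)$, given by
$$r=y_i-x_i^\top W(\psi(r)x),\qquad z=r+x^\top W(\psi(r)x). \tag{10}$$
Suppose that $e_i\ne0$. Then $\Phi_i$ parametrizes this graph near $w=m$, since the derivative of its first component there is $M^{-1}/\psi(e_i)$. Put
$$\psi_i=\psi(e_i),\qquad g_i=m-\psi_iMx_i,\qquad c_i=\dot\psi(e_i)/\psi_i^2.$$
The first equation in (10) gives $r=e_i-\psi_ix_i^\top Mx+O(\|x\|^2)$. Substituting into $z=y_i+(x-x_i)^\top W(\psi(r)x)$ yields
$$z_i(x)=e_i+g_i^\top x+\psi_i\Big(x^\top Mx+c_i\big((m-g_i)^\top x\big)^2-\tfrac12(m-g_i)^\top M^{-1}T[x,x]\Big)+O(\|x\|^3). \tag{11}$$

**Step 2: the exceptional set.** We require general position and the linear independence of any $p+1$ records. For every cell we also require:

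- (a) each Hessian $\nabla^2z_i(0)$ is nonsingular;
- (b) for each set $I$ of $p+3$ indices, the vectors $(1,g_i,c_i,c_ig_i^\top v)$ with $i\in I$ are linearly independent when $v=\delta_1$.

After clearing the denominators $\psi_i^2$, each condition says that an analytic function of $D$ is nonzero. It therefore suffices to give one dataset satisfying each.

For (a), take $x_i=0\ne y_i$. The Hessian is then $2\psi_iM$.

For (b), put $\xi_i=\psi_ix_i$. Invertible column operations turn the rows into $(1,\xi_i,c_i,c_i\xi_i^\top M\delta_1)$. The function $\dot\psi/\psi^2$ is unbounded near zero, so it takes two distinct values $c$ and $\tilde c$.

Choose $p+1$ of the records to have labels giving the value $c$, with $\xi_i=0,\delta_1,\dots,\delta_p$. Choose the other two to have labels giving $\tilde c$, with $\xi_i=0,\delta_1$. Use a record outside $I$ to arrange $\sum_i\psi(y_i)x_i=\gamma_C$, so that $m=0$ and $e_i=y_i$ as intended. Further column operations replace $c_i$ by $c_i-c$. The matrix is then block triangular, with determinant $\pm(\tilde c-c)^2\delta_1^\top M\delta_1\neq0$.

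The excluded datasets thus form a closed null set. From now on $D$ lies outside it, $C$ exposes at least $p+3$ records, and $B'=B$.

**Step 3: all patches correspond to one cell of $D'$.** For a cell $C'$, let
$$A_{C'}=\{(x,z):w'(x,z)=w'_{C'}(x,z)\}.$$
These sets are closed and invariant under negation. They are pairwise disjoint, because two objectives that differ by a nonzero linear function have no common stationary point.

The set $C^+=C\cap\{Q>0\}$ is connected, since $Q=0$ forces two residuals to vanish. We claim that the continuous map $w\mapsto\Psi(w,Q(w))$ sends $C^+$ into $\bigcup_{C'}A_{C'}$.

Suppose not. Then the claim fails on an open set, which we shrink until a single record $i$ is exposed on it. Note that $\Psi(w,-r)=-\Psi(w,r)$. By Lemma 1 and (5), some $f'=f'_{E,j,\sigma}$ with $\dim E<p$ vanishes at $\Phi_i(w)$ for all $w$ in an open subset.

Choose $\nu\neq0$ and $\nu_0$ with $\nu^\top w=\nu_0$ on $E$. Translating $(x,z)$ by a multiple of $(\nu,\nu_0)$ does not change the test residual on $\operatorname{aff}E$, so it does not change $f'$. It follows that
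$$\det\big[\partial_w\Phi_i(w),\ (\nu,\nu_0)\big]=0$$
on that subset. Otherwise the translates of the patch would fill an open set, and $f'$ would vanish identically, contradicting $\partial_zf'(0,z)=1$.

Multiplied by $\psi(r_i(w))^{2p}$, this determinant is analytic on $\mathbb R^p$. It therefore also vanishes near $m$. This gives $\nu^\top\nabla z_i\equiv\nu_0$ near $0$, contradicting (a). The claim follows, and by connectedness the image of $C^+$ lies in a single set $A_{C'}$.

**Step 4: continuation of the patches.** Let $i$ be exposed in $C$. By Step 3, some $f'=f'_{C',j,\sigma}$ satisfies $f'\circ\Phi_i=0$ on an open set. We must continue this identity to $m$, possibly across the hyperplane $r_i=0$, where $\Phi_i$ has a pole.

Let $W'$ be the inverse of $\nabla F'_{C'}$, and put $u=\nabla F_C(w)$. The function $\kappa(t,r)=\psi(tr)/\psi(r)$ extends analytically to $\mathbb R^2$, with $\kappa(t,0)=t$ and $\partial_t\kappa>0$. Consider the equation in $t$
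$$u^\top\big(W'(\kappa(t,r)u)-w\big)+r\psi(r)(t-1)=0. \tag{12}$$
Its left side has positive derivative in $t$ unless $(w,r)=(m,0)$. For $r\ne0$ it tends to $\pm\infty$ with $t$, so it has a root. For $r=0$ and $u\ne0$, a root is the Lagrange multiplier for minimizing $F'_{C'}$ on the hyperplane through $w$ with normal $u$. The root $t(w,r)$ is thus unique and analytic away from $(m,0)$.

For $r\neq0$, equation (12) and stationarity show that $w'_{C'}(\Psi(w,r))=W'(\kappa u)$, with test residual $tr$. Hence
$$f'(\Psi(w,r))=tr-\sigma r'_j\big(W'(\kappa u)\big)$$
extends analytically to $\mathbb R^{p+1}\setminus\{(m,0)\}$. This domain contains the whole hyperplane $r=r_i(w)$, because $e_i\ne0$. The extension vanishes on an open part of that hyperplane, and so on all of it.

Consequently, near $0$, the function $z_i$ equals the function defined by (10) from $W'$ and the record $\sigma a'_j$.

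**Step 5: identification of the records.** By (11), the matched records have the same $e_i$ and $g_i$, and hence the same $\psi_i$ and $c_i$. Fix $v$, and put $\vartheta=M^{-1}T[v,v]$ and $\vartheta'=M'^{-1}T'[v,v]$. Subtracting the quadratic terms gives, for every $i$ exposed in $C$,
$$\Big(v^\top(M-M')v-\tfrac12m^\top\vartheta+\tfrac12m'^\top\vartheta'\Big)+\tfrac12g_i^\top(\vartheta-\vartheta')+c_i\,(m-m')^\top v\,\Big((m+m')^\top v-2g_i^\top v\Big)=0.$$

This is a linear form in $(1,g_i,c_i,c_ig_i^\top v)$ whose coefficients do not depend on $i$. The determinant in (b) is a nonzero linear function of $v$. For all $v$ outside a hyperplane, every coefficient therefore vanishes.

The coefficient of $c_ig_i^\top v$ gives $m=m'$. The coefficient of $g_i$ gives $\vartheta=\vartheta'$. The constant term then gives $M=M'$. Since $x_i=M^{-1}(m-g_i)/\psi_i$ and $y_i=e_i+m^\top x_i$, the matched records are equal.

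**Step 6: identification of the objective.** Suppose that $W\ne W'$. Then $W(u)-W'(u)=N(u)+O(\|u\|^{d+1})$ for a nonzero homogeneous polynomial map $N$ of degree $d\ge2$. Subtract the two versions of (10) for a record exposed in $C$. This gives
$$r-r'=-\psi_i^d\,x_i^\top N(x)+O\big(\|x\|^{d+1}+\|x\|\,|r-r'|\big).$$
Hence $r-r'=O(\|x\|^d)$, and
$$0=z_i(x)-z_i'(x)=-\psi_i^d\,x_i^\top N(x)+O(\|x\|^{d+1}).$$
By (b), these $x_i$ span $\mathbb R^p$, so $N=0$, a contradiction. Thus $\nabla F_C=\nabla F'_{C'}$, which completes part 1.

**Step 7: identification of the dataset.** We use the classical separation of ridge functions by differentiation [15]. By part 1, the function
$$\sum_i\ell(y_i-x_i^\top w)-\sum_j\ell(y'_j-x_j'^\top w)$$
is affine. Fix $i$. For each nonzero covariate of either dataset that is not parallel to $x_i$, differentiate in a direction orthogonal to it but not to $x_i$. Then differentiate twice along $x_i$. The result shows that
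$$\ell(y_i-t)-\sum_{j\in I_i}\ell(y_j'-\rho_jt)$$
is a polynomial in $t$, where $I_i=\{j:x'_j=\rho_jx_i\text{ for some }\rho_j\ne0\}$.

Since $\ell$ is not a polynomial, $I_i$ is nonempty. The $n$ sets $I_i$ are disjoint, so each is a singleton $\{j\}$. After a sign change we may take $\rho=\rho_j>0$. For all large $d$,
$$\ell^{(d)}(y_i-t)=\rho^d\,\ell^{(d)}(y_j'-\rho t).$$
If $\rho\ne1$, choose $t$ so that the two arguments coincide. All high derivatives of $\ell$ then vanish at one point, so $\ell$ is a polynomial. Hence $\rho=1$. Finally $y'_j=y_i$, because $\ell^{(d)}$ is not periodic. This proves part 2.

The last sentence of the theorem follows from Lemma 2(3). ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $W(x)$ minimize $F(w)-x^\top w$, so that $W$ is the gradient of the convex conjugate $F^*$. For $z\ge x^\top W(x)$, the subgradient condition gives $w(x,z)=W(x)$. This is the familiar insensitivity of regression quantiles to labels above the fit [16]. Therefore
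$$\sup\Gamma(x)=x^\top W(x)+Q(W(x)).$$

The function $F-\frac\lambda2\|\cdot\|^2$ is polyhedral, so $W$ and $Q\circ W$ are continuous and piecewise affine. The Jacobian of $W$ is symmetric on each piece. On a dense open set, the Hessian of $\sup\Gamma$ is thus twice that Jacobian.

If $B=B'$, it follows that $W-W'$ is a constant vector $c$. Taking conjugates gives $F'(w)=F(w+c)+\text{const}$. Set $w=tv$, divide the difference by $t$, and let $t\to\infty$. Since $\Omega$ is Lipschitz,
$$\sum_j|x_j'^\top v|-\sum_i|x_i^\top v|=\lambda c^\top v.$$
The left side is even in $v$, so $c=0$.

Hence $\sum_i|r_i|-\sum_j|r_j'|$ is constant. The first sum fails to be differentiable on $n$ distinct hyperplanes, so each is the zero set of exactly one $r'_j$. Comparing the jumps of the gradient gives $a'_j=\pm a_i$. ∎

*Proof of Corollary 1.* In a small enough ball in $\mathcal U$, no two distinct datasets are related by $\simeq$. The map $S$ is therefore injective on that ball. Invariance of domain gives $N\ge n(p+1)$. ∎

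### A.6 Proof of Theorem 4

**A good event.** At most $n^2$ directions are drawn. With probability $1-O(1/n)$, all of the following hold:

- (i) The numbers $0,|e_1|,\dots,|e_n|$ differ pairwise by at least $n^{-5}\|e\|_\infty$.
- (ii) For every drawn $u$, the numbers $|x_j^\top u|$ differ pairwise by at least $n^{-5}$.
- (iii) For every $j$, $\|x_j\|\le n$ and $\|Mx_j\|\le n$.

Items (i) and (ii), and the first half of (iii), follow from Gaussian density and tail bounds with a union bound. For the second half of (iii), use $\|Mx_j\|^2\le\|M\|h_j\le\operatorname{tr}M$ and $\mathbb E\operatorname{tr}M=p/(n-p-1)\le n$, with Markov's inequality. We work on this event.

**Model recovery.** If $\|x\|\le n^{-7}$, then $|\omega_j|\le n^{-6}$. By (i), the thresholds (7) have the same order as the $|e_j|$. Hence $\sup\Gamma$ is a single function of the form (4) on this ball.

On a line through $0$, that function is a polynomial of degree at most two divided by $1+\beta t$. Two such quotients that agree at four points are equal, since cross-multiplication gives a polynomial of degree at most three with four roots. Our quotient has a genuine pole if $\beta\ne0$, and has degree exactly two if $\beta=0$. Its coefficients are therefore the unique solution of the linear interpolation system. As in Lemma 3, they give $m^\top u$ and $u^\top Mu$. Polarization then gives $M$.

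**Record recovery.** Put $v=Mx$ and $s=1/r$. By (6), membership in $\Gamma(x)$ means
$$\#\{j:|x_j^\top v-se_j|\ge1\}\ge k. \tag{13}$$
For a drawn direction $u$, let record $i$ have the $k$-th largest value of $|x_j^\top u|$. Call this value $\nu$; then $\nu\in[n^{-5},n]$. By (13) near $s=0$, the set $\Gamma(tM^{-1}u)$ is bounded for $0\le t<1/\nu$ and unbounded for $t>1/\nu$. So every $v$ used in line 4 is within $n^{-13}$ of $v_0=u/\nu$.

Put $\sigma=x_i^\top v_0\in\{\pm1\}$. By (ii), every other $|x_j^\top v_0|$ is at distance at least $n^{-6}$ from $1$, and exactly $k-1$ of them exceed $1$. For $|s|\le2n^{-12}/|e_i|$, items (i) and (iii) give
$$|x_j^\top v-se_j-x_j^\top v_0|\le n^{-12}+2n^{-7}<n^{-6}.$$
In this range, (13) therefore holds exactly when $\sigma(x_i^\top v-se_i)\ge1$. Hence
$$s^*(v)=(x_i^\top v-\sigma)/e_i,$$
which lies in the interior of the range. Line 5 then outputs $\sigma a_i$.

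**Every record is reached.** Fix a record and a block of three coordinates. Let $N$ count the directions in that block for which the record has rank $k$. By symmetry, $\mathbb EN=1$.

Take two of these directions. Their inner product $\rho$ is uniform on $[-1,1]$. Given the directions and the other covariates, rank $k$ in both directions confines the record's two projections to a set of area $4L\tilde L$. Here $L$ and $\tilde L$ are gaps as in (9), with index $k-1$. The joint density of the projections is at most $(2\pi\sqrt{1-\rho^2})^{-1}$. By Cauchy–Schwarz, the probability of rank $k$ in both directions is at most
$$\frac{2}{(k-1)^2}\,\mathbb E(1-\rho^2)^{-1/2}=\frac{\pi}{(k-1)^2}.$$

The hypotheses imply $\alpha n\ge4$, so $k-1\ge\alpha n/2$. Thus $\mathbb EN^2\le1+4\pi/\alpha^2\le20/\alpha^2$, and
$$\mathbb P\{N>0\}\ge(\mathbb EN)^2/\mathbb EN^2\ge\alpha^2/20.$$
Different blocks use independent columns of $X$. The probability that some record is missed in every block is therefore at most $ne^{-\alpha^2J/20}\le1/n$.

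Finally, the number of queries is $2p(p+1)+nJ(p+O(\log n))=O(\alpha^{-2}np\log n)$. ∎

### A.7 Proof of Theorem 5

Fix $\epsilon\in(0,1/10)$ and put $K=\lceil3/\epsilon^2\rceil$. All statements below hold with probability tending to one.

**Few residuals move appreciably.** Apply (8) to the coordinate vectors of $\mathbb R^n$ and to their normalized sums and differences. This shows that every entry of $(n/p)H-I$ is at most $\mu=O(\sqrt{\log n/p})$ in absolute value.

For $x\in\mathcal X_\tau$, the vector $\omega=XMx$ satisfies $H\omega=\omega$ and $\|\omega\|^2<\tau$. For every index set $I$, Gershgorin's theorem gives
$$\sum_{j\in I}\omega_j^2\le\tau\|H_{II}\|\le\eta^2(1+|I|\mu).$$
In particular, $|\omega_j|\le\eta\sqrt{1+\mu}<1$, so (7) applies. Also, once $K\mu\le1$, fewer than $K$ indices have $|\omega_j|>\epsilon\eta$.

**The threshold barely moves.** Let $q_j$ be the $j$-th largest of the $|e_i|$, and put $q=q_k$. By the preceding paragraph,
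$$\frac{q_{k+K}}{1+\epsilon\eta}\le r^*(x)\le\frac{q_{k-K}}{1-\epsilon\eta}.$$
The vector $e$ has a Gaussian direction, so (9) gives $q_{k\pm K}/q=1+O_{\mathbb P}(1/n)$. Since $n\eta\to\infty$, we obtain $|r^*(x)/q-1|\le2\epsilon\eta$ uniformly on $\mathcal X_\tau$.

Write $\tilde\omega_i=\operatorname{sgn}(e_i)\omega_i$. The sign of $t_i-r^*$ is the sign of $(|e_i|-r^*(1+\tilde\omega_i))/q$. This quantity differs by at most $4\epsilon\eta$ from
$$|e_i|/q-1-\tilde\omega_i. \tag{14}$$

**Which records matter.** For $a>0$, let
$$S_a=\{i:\ \big||e_i|/q-1\big|\le a\eta\}.$$
If $i\notin S_{1+5\epsilon}$, then (14) shows that $t_i-r^*$ has a constant nonzero sign on $\mathcal X_\tau$. Such a record is not exposed there. Moreover, $r^*$ can be computed from $m$, $M$, the records in $S_{1+5\epsilon}$, and the number of other records with $|e_i|>q$. The lower endpoints follow from $\Gamma(-x)=-\Gamma(x)$.

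Now let $i\in S_{1-6\epsilon}$. Along the line $\mathbb Rx_i$, the value $\tilde\omega_i$ attains both $\pm(1-\epsilon)\eta$ inside $\mathcal X_\tau$. By (14), $t_i-r^*$ takes both signs.

The map $x\mapsto w=m+r^*(x)Mx$ is continuous. It is injective, since $x=M^{-1}(w-m)/Q(w)$. By invariance of domain, the image of $\mathcal X_\tau$ is a connected open set, on which $|r_i|-Q$ takes both signs. Lemma 2(1) shows that $i$ is exposed over $\mathcal X_\tau$.

The exposed set thus lies between $S_{1-6\epsilon}$ and $S_{1+5\epsilon}$. Each exposed record gives a patch (4) over an open subset of $\mathcal X_\tau$, and Lemma 3 recovers the record from it.

**Counting.** The sets $S_a$ are unchanged by rescaling $e$, so we may take $e$ standard Gaussian. Then $q\to\zeta$ in probability. Given $q$, the count $|S_a|-1$ is a sum of two independent binomial variables, with total mean
$$(k-1)\frac{\mathbb P\{q<|Z|\le q(1+a\eta)\}}{\mathbb P\{|Z|>q\}}+(n-k)\frac{\mathbb P\{q(1-a\eta)\le|Z|<q\}}{\mathbb P\{|Z|<q\}}.$$
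This mean is $(1+o_{\mathbb P}(1))\,n\Pi(a\eta)$, which tends to infinity. By Chebyshev's inequality, $|S_a|=(1+o_{\mathbb P}(1))\,n\Pi(a\eta)$.

Finally, $\Pi(a\eta)/\Pi(\eta)\to1$ as $a\to1$, uniformly for $0<\eta\le1$. Letting $\epsilon\to0$ proves both parts. ∎
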